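# Distribution-free variable selection in quantile regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose we know only that one conditional quantile of the response is linear in at most $s$ of $p$ covariates. We determine how large a coefficient must be before it can be selected from $n$ observations with a finite sample guarantee against false selections. When $s\le p^{1/2-\nu}$ for some fixed $\nu>0$, the answer is, up to constants,
$$\sqrt{\frac{\log p}{n}}+\Big(\frac{s\log p}{n}\Big)^{3/4}.$$
A two-step procedure controls the familywise error for every design and every error distribution, and it attains this rate under mild regularity conditions. No procedure with the same guarantee does better, even when the actual errors are independent Gaussian. Without sparsity, exact root-$n$ confidence intervals exist up to dimension $p\asymp n^{1/3}$ and, apart from a logarithmic factor, no further. Under a standard lattice hardness hypothesis, polynomial-time procedures need signals of order $(s/n)^{1/2}n^{-o(1)}$. We match this exponent when $s$ is a small power of $n$.

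**Key words:** quantile regression; variable selection; finite sample inference; familywise error; lower bounds

**MSC:** 62J05, 62G15, 62C20

## 1 Introduction

A quantile regression model restricts one quantile of the conditional distribution and leaves the rest free [1]. A covariate may therefore be irrelevant at the level under study while it changes the spread, the skewness or the tails of the response. We ask which covariates can be shown to matter at that level when nothing else is assumed.

Penalized methods for this selection problem are well developed. [2] analyzed the LASSO and calibrated its penalty by a pivotal statistic. Fan [3], our starting point, followed this by an adaptive LASSO step, aiming at selection consistency for signals above $\sqrt{s\log(n\vee p)/n}$. [4] reached signals of order $\sqrt{\log p/n}$ by smoothing and repeated reweighting, and [5–7] developed tests and confidence intervals. These guarantees need large samples and smooth error densities.

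Finite sample guarantees are available in other formulations. Permutation tests require exchangeable errors [8]. Knockoffs test conditional independence [9], which is stronger than the vanishing of one quantile coefficient. The closest work is [10,11], where the pivotal distribution of the residual signs gives exact confidence regions for the whole coefficient vector. Single coefficients are then treated by projection, which is conservative. To our knowledge, the best precision compatible with exact validity has not been determined when the dimension grows.

Here we solve this problem. The required signal strengths are as follows, in the ranges stated in the theorems.

| Setting | Sufficient | Necessary |
|---|---|---|
| selection, $s\le p^{1/2-\nu}$ | $\sqrt{\log p/n}+(s\log p/n)^{3/4}$ | the same |
| one coefficient, $s=p$ | $n^{-1/2}+(p/n)^{3/4}$ | $(p/n)^{3/4}(\log n)^{-5/4}$ |
| polynomial time | $\sqrt{s\log(n\vee p)/n}$ | $\sqrt{s/n}\,n^{-o(1)}$, under a hardness hypothesis |

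In the Gaussian linear model, the nuisance coefficients add only $s\log p/n$ to the length of a confidence interval [12]. The exponent $3/4$ is familiar from Bahadur's remainder [13], and conditions close to $p^3=o(n)$ are familiar as sufficient conditions for asymptotic normality [14]. Our results show that, for exact inference, these are limits on every possible method.

Section 2 constructs the procedure. Section 3 states its properties and the lower bounds, and Section 4 treats computation. The paper is theoretical, and all proofs are in the Appendix.

## 2 Proposed variable selection method

Fix $0<\tau<1$, $0<\alpha<1/2$ and $1\le s\le p$. We observe independent pairs $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^p$, $i=1,\dots,n$, with
$$y_i=\mathbf x_i^T\beta_0+e_i,\qquad P(e_i\le 0\mid \mathbf x_i)=\tau,\qquad \|\beta_0\|_0\le s. \tag{1}$$
Here $\|\cdot\|_0$ counts nonzero entries, and $s$ is an upper bound declared by the user. Let $S_0$ be the support of $\beta_0$. We call a selector $\hat S$, possibly randomized, *distribution-free* if
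$$P(\hat S\subset S_0)\ge 1-\alpha\quad\text{for every i.i.d. law satisfying (1).} \tag{2}$$

Take $n=2m$, discarding one observation if necessary. Let $J\subset\{1,\dots,p\}$ index the coefficients of interest. Write $\|\cdot\|$ for the Euclidean norm, set $\operatorname{sgn}(0)=1$, and define
$$\psi_i(\beta)=\tau-I\{y_i\le \mathbf x_i^T\beta\},\qquad \mathbb B=\{u:\|u\|=1,\ \|u\|_0\le 2s\},$$
$$D=s\log(ep/s)+\log(1/\alpha),\qquad \delta=\sqrt{D/m}.$$

**Step 1** We localize $\beta_0$ with the first half of the sample. Put
$$\Lambda(\beta)=\sup_{u\in\mathbb B}\Big|\frac1m\sum_{i\le m}\operatorname{sgn}(\mathbf x_i^Tu)\,\psi_i(\beta)\Big|.$$
Given the design, the indicators in $\psi_i(\beta_0)$ are independent Bernoulli$(\tau)$ variables. The conditional law of $\Lambda(\beta_0)$ is therefore known. Let $\lambda_1$ be its $1-\alpha/2$ quantile, and let
$$\mathcal R=\{\beta:\|\beta\|_0\le s,\ \Lambda(\beta)\le\lambda_1\}.$$
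Let $\tilde\beta$ minimize $\Lambda(\beta)$ over $\|\beta\|_0\le s$.

**Step 2** For each $j\in J$, we attach signs $w_i$ to the second half of the sample. They are chosen so that the signed score responds to $\beta_j$ and hardly responds to the other coefficients.

For each index set of size $2s\wedge p$, take a $1/2$-net, with at most $5^{2s}$ points, of the unit sphere on those coordinates. Let $\mathcal N$ be the union of these nets. Fix $\kappa\in(0,1]$ and write $[t]=(-1)\vee(t\wedge1)$. For $i=m+1,\dots,n$ in turn, and for $u\in\mathcal N$, define
$$\pi_i(u)\propto\exp\Big\{\sum_{m<l<i}Z_l(u)\Big\},\qquad a_i=\sum_{u\in\mathcal N}\pi_i(u)\,u,\qquad w_i=-\operatorname{sgn}(\mathbf x_i^Ta_i),$$
$$Z_i(u)=w_i\,[\sqrt\delta\,\mathbf x_i^Tu]\;I\{|y_i-\mathbf x_i^T\tilde\beta|\le\delta\}-2\kappa\delta^{3/2}u_j, \tag{3}$$
where $\pi_i$ is a probability vector on $\mathcal N$. These quantities depend on $j$. Finally, put
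$$\Gamma_j(\beta)=\frac1m\sum_{i>m}w_i\psi_i(\beta),\qquad \lambda_2=\sqrt{\frac{\log(4|J|/\alpha)}{2m}},$$
$$\mathcal I_j=\{\beta_j:\beta\in\mathcal R,\ |\Gamma_j(\beta)|\le\lambda_2\},\qquad \hat S=\{j\in J:0\notin\mathcal I_j\}. \tag{4}$$

The sign $w_i$ is chosen before $y_i$ is used, which preserves exact validity. Earlier residuals nevertheless steer it, which corrects for unknown heteroscedasticity without estimating an inverse Hessian.

Step 1 combines the pivot of [2,10,11] with a statistic akin to regression depth [15]. Testing over a preliminary confidence region is the device of [16]. In Step 2, approximate balancing comes from [17], predictable weights from [18], and the exponential potential from balancing games [19].

## 3 Finite sample and asymptotic properties

Validity requires only model (1). To study power we use the following conditions, with a fixed $K\ge1$.

C1. The observations are i.i.d. copies of $(y,\mathbf x)$ and satisfy (1).

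C2. For every unit vector $u$, $E|\mathbf x^Tu|\ge K^{-1}$ and $E(\mathbf x^Tu)^2\le K^2$.

C3. The error has a conditional density $f(t|\mathbf x)\le K$, with $f(0|\mathbf x)\ge K^{-1}$ and $|f(t|\mathbf x)-f(0|\mathbf x)|\le K|t|^{1/2}$.

Condition C2 asks for only two moments of the covariates. Condition C3 is weaker than the usual assumption of a bounded Lipschitz density, and it allows arbitrary dependence on $\mathbf x$. We impose no irrepresentable condition and no sparsity of an inverse Hessian. Below, $c$ and $C$ are positive constants that depend only on $\tau$, $K$ and, where it appears, $\nu$.

**Theorem 1** Suppose that the observations are independent and satisfy (1). For all $n$, $p$ and $\kappa$,
$$P(\beta_{0,j}\in\mathcal I_j\text{ for all }j\in J)\ge1-\alpha.$$
In particular, the selector (4) is distribution-free.

**Theorem 2** Suppose that C1–C3 hold, $\kappa\le K^{-2}$ and $D\le cn$. With probability at least $1-\alpha/p$,
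$$\max_{j\in J}\operatorname{diam}\mathcal I_j\le r_n:=\frac C\kappa\Big\{\sqrt{\frac{\log(4|J|/\alpha)}{n}}+\Big(\frac Dn\Big)^{3/4}\Big\}. \tag{5}$$
Consequently, with probability at least $1-2\alpha$,
$$\{j\in J:|\beta_{0,j}|>r_n\}\subset\hat S\subset S_0 .$$

With $J=\{1,\dots,p\}$ and $\alpha=1/p$, this gives selection consistency at the rate in the abstract, as soon as $n\ge Cs\log p$.

The constant $K$ need not be known. One may run Step 2 for $\kappa=2^{-l}$, $l\ge1$, with $|J|$ replaced by $2^l|J|$ in $\lambda_2$, and intersect the resulting sets. A union bound preserves Theorem 1, and one admissible $l$ gives (5).

We next show that the rate cannot be improved. Let $P_\beta$ be the law with coefficient vector $\beta$ under which $x_1=1$, the covariates $x_2,\dots,x_p$ are independent random signs, and $e\sim N(-\Phi^{-1}(\tau),1)$ is independent of $\mathbf x$. Conditions C2 and C3 hold with $K$ depending only on $\tau$. Write $\mathbf 1_j$ for the $j$th coordinate vector.

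**Theorem 3** Fix $\nu\in(0,1/2)$. Let $p\to\infty$, $s\le p^{1/2-\nu}$ and $s\log p\le n$. Let $\hat S$ be any distribution-free selector.

(a) Suppose that $j\ge2$, that $\beta$ has at most $s/2$ nonzero entries other than $\beta_j$, and that $|\beta_j|\le c(s\log p/n)^{3/4}$. Then, uniformly in such $j$ and $\beta$,
$$P_\beta(j\in\hat S)\le\alpha+o(1).$$

(b) If $b=\frac12\sqrt{\log p/n}$, then $\min_{j\ge2}P_{b\mathbf 1_j}(j\in\hat S)\le\alpha+o(1)$.

Theorems 2 and 3 determine the threshold up to constants. In this range, the usual signal strength $\sqrt{\log p/n}$ is compatible with (2) if and only if $s^3\log p=O(n)$.

Part (a) holds at every such $\beta$, and its proof never changes the design distribution. Thus neither knowledge of that distribution nor a true model much smaller than $s$ removes the cost.

The exponent can be explained informally. About $e^{D}$ sparse hyperplanes lie at distance $\delta$ from the true one, and each changes about $n\delta$ residual signs. For one of them, these changes correlate with $x_j$ by as much as $\sqrt{n\delta D}\asymp n\delta^{3/2}$. An exact test must allow for that hyperplane being the true quantile.

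The next result covers every $s\le p$ at the price of a logarithm. Let $x_1=1$, let $x_2$ be a random sign, and let $x_3,\dots,x_p$ be standard normal, all independent. For $\theta\in\mathbb R^{s-2}$ and $0<h\le1$, let $P_{b,\theta,h}$ be the law with $\beta_0=(0,b,\theta^T,0,\dots,0)^T$ and an independent error
$$e\sim\tfrac12N(\mu-h,1)+\tfrac12N(\mu+h,1),$$
where $\mu$ makes the $\tau$th quantile zero. These laws satisfy C1–C3 uniformly. We say that a selector *misses the signal* $b=b_n$ if
$$\inf_{\theta\in[1/2,2]^{s-2},\ 0<h\le1}P_{b,\theta,h}(2\in\hat S)\le\alpha+o(1).$$

**Theorem 4** Let $s\to\infty$ and $s\le p\wedge(n/4)$. Every distribution-free selector misses the signal $b=c(s/n)^{3/4}(\log n)^{-5/4}$.

A confidence interval that is valid throughout (1) gives a distribution-free selector. At the laws in Theorems 3(a) and 4, it must therefore contain both zero and the true coefficient with probability at least $1-2\alpha-o(1)$.

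Now take $s=p$ and $|J|=1$. Exact intervals of length $O(n^{-1/2})$ exist when $p=O(n^{1/3})$. They do not exist when $p\gg n^{1/3}(\log n)^{5/3}$.

## 4 Computation in polynomial time

### 4.1 A computational lower bound

The procedure of Section 2 searches over supports and sign patterns. To show that a large computational cost is unavoidable, we use the continuous learning with errors problem of [20]. As is customary, real numbers are kept to polynomially many bits and rounding is ignored. Algorithms may depend on $n$.

H. Let $\omega$ be uniform on the unit sphere of $\mathbb R^k$, and let $z_i\sim N(0,I_k)$ and $\eta_i\sim N(0,1)$, all independent. Put $\phi_i=6\sqrt k\,z_i^T\omega+\eta_i \bmod 2\pi$. As $k\to\infty$, every polynomial-time test based on polynomially many pairs $(z_i,\phi_i)$ has advantage $o(1)$ against the case of independent uniform $\phi_i$.

It is proved in [20] that an efficient algorithm for this problem would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors. Our parameters are $\gamma=6\sqrt{k/(2\pi)}\ge2\sqrt k$ and $\beta=(2\pi)^{-1/2}$ in the notation there.

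**Theorem 5** Assume H and fix $\nu\in(0,1)$. Let $n^\nu\le s\le n/4$ and $s\le p\le n^{O(1)}$. Every distribution-free selector that runs in polynomial time misses the signal $b=n^{-\nu}\sqrt{s/n}$.

The signal condition of [3] is thus necessary, up to a factor $n^{o(1)}$, for a method that is both fast and exactly valid.

### 4.2 A matching procedure

Put $\|v\|_*=\sup_{u\in\mathbb B}u^Tv$, which is computed by sorting. For either half $I$ of the sample, let
$$\lambda(I,a)=\frac1m\max_l\Big(\frac12\log\frac{2p}{a}\sum_{i\in I}x_{il}^2\Big)^{1/2}.$$
On the first half, minimize the average check loss plus $2\lambda(I,1/n)\|\beta\|_1$. Keep the $s$ entries of largest magnitude, and call the result $\check\beta$.

On the second half, let $\check e_i=y_i-\mathbf x_i^T\check\beta$. Put $\mathbf v_i=\mathbf x_i$ if $\check e_i>0$ and $\mathbf v_i=-\mathbf x_i$ otherwise. For any quantity $Y_i$, write
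$$\hat E_hY=\frac1{mh}\sum_{i>m}I\{|\check e_i|\le h\}Y_i .$$
Using semidefinite relaxations in the manner of [21], compute three numbers.

- $M_1=\|\hat E_h\mathbf v\|_*$.
- $M_2=\min\langle\hat E_h\mathbf x\mathbf x^T,U\rangle$ over matrices $U\succeq0$ with trace one and $\sum|U_{ab}|\le2s$.
- $M_4=\max\langle\hat E_h\mathbf x^{\otimes4},U\rangle$ over fully symmetric 4-tensors with $\sum|U_{abcd}|\le4s^2$ that are positive semidefinite, with trace one, as $p^2\times p^2$ matrices.

Let $A_h=(M_2^{3/2}M_4^{-1/2}-M_1)/2$, with $A_h=0$ if $M_4=0$. With $I$ the second half, put
$$G=\Big\|\frac1m\sum_{i>m}\mathbf x_i\psi_i(\check\beta)\Big\|_*+\sqrt{2s}\,\lambda(I,\alpha),\qquad \hat R=\min_h\frac{h^2\hat E_h1}{hA_h-G}.$$
The minimum is over $h\in\{1,2^{-1},\dots,2^{-n}\}$ with $hA_h>G$, and $\hat R=\infty$ if there is no such $h$. Select $j$ when $|\check\beta_j|>\hat R$.

The power of this procedure uses one more condition. It holds for the designs of Theorems 3–5.

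C4. $E\exp\{(\mathbf x^Tu)^2/K^2\}\le2$ for unit $u$, and $\operatorname{Var}(\mathbf x^TA\mathbf x)\le K\|A\|_F^2$ for all matrices $A$.

**Theorem 6** Under (1) alone, $P(\|\check\beta-\beta_0\|\le\hat R)\ge1-\alpha$, so this polynomial-time selector is distribution-free. If C1–C4 hold, $\alpha$ is fixed and $s^7\log^5(n\vee p)=o(n)$, then $\hat R=O_p(\sqrt{s\log(n\vee p)/n})$.

Let $n^\nu\le s\le n^{1/7-\nu}$, with $p$ polynomial in $n$. Under H, requiring polynomial time then raises the threshold from $n^{-1/2+o(1)}$ to $\sqrt s\,n^{-1/2+o(1)}$.

We leave open the polynomial-time threshold for larger $s$, and the exact logarithmic factor in Theorem 4.

## Appendix: Proofs

We begin with four standard facts and five lemmas. For F1 and F2 see [22], and for F3 see [23].

F1. For $m$ independent observations and a class of sets of VC dimension $V$, all empirical frequencies are within $C\sqrt{(V+t)/m}$ of their expectations, with probability at least $1-e^{-t}$.

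F2. For $m$ i.i.d. observations with empirical law $P_m$ and a class of sets with growth function $\Pi$, all its members satisfy $P_mA\le2PA+4\{\log\Pi(2m)+t\}/m$, with probability at least $1-4e^{-t}$.

F3. An average of $m$ martingale differences bounded by 2, with conditional variances at most $v$, has absolute value at most $C(\sqrt{vt/m}+t/m)$, with probability at least $1-2e^{-t}$.

F4. Let $\bar Q$ be a mixture of laws $Q_a^{\otimes n}$, and let $q_a=dQ_a/dP$. Then $1+\chi^2(\bar Q,P^{\otimes n})=E_{a,a'}(E_Pq_aq_{a'})^n$, where $a,a'$ are independent draws from the mixing law. The total variation distance is at most $\sqrt{\chi^2}$.

Note that $s\le D$ and $e^{-D}\le\alpha/(ep)$. There are at most $e^{D}$ index sets of size $s$, and at most $e^{2D}$ of size $2s\wedge p$. Lemmas 1–3 assume the conditions of Theorem 2.

**Lemma 1** With probability at least $1-e^{-4D}$, every $\beta\in\mathcal R\cup\{\tilde\beta\}$ satisfies $\|\beta-\beta_0\|\le C_1\delta$.

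*Proof.* Fix the supports of $u$ and $\beta$. Then $\operatorname{sgn}(\mathbf x^Tu)\psi(\beta)$ is a fixed linear combination of indicators from classes of VC dimension $O(s)$. By F1 and a union bound over supports, its empirical mean is uniformly within $C\delta$ of its expectation, with the stated probability. The same argument, applied conditionally on the design at $\beta=\beta_0$, gives $\lambda_1\le C\delta$ for every design.

On this event $\Lambda(\tilde\beta)\le\Lambda(\beta_0)\le C\delta$. Let $\beta\in\mathcal R\cup\{\tilde\beta\}$ and $\Delta=\beta-\beta_0\ne0$. Taking $u=\Delta/\|\Delta\|$ gives
$$E|F(\mathbf x^T\Delta|\mathbf x)-\tau|\le C\delta,$$
where $F(\cdot|\mathbf x)$ is the conditional distribution function of the error. By C3, C2 and the Paley–Zygmund inequality,
$$f(t|\mathbf x)\ge\frac1{2K}\ \text{ for }|t|\le\frac1{4K^4},\qquad P\Big(|\mathbf x^Tu|\ge\frac1{2K}\Big)\ge\frac1{4K^4}. \tag{6}$$
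Hence $c(\|\Delta\|\wedge1)\le C\delta$. The claim follows because $\delta$ is small. ∎

In the next two lemmas, fix $j$ and condition on a first half for which the conclusion of Lemma 1 holds. Let $E_i$ denote expectation given the first $i-1$ observations. Put
$$v_i=E_i\{w_if(0|\mathbf x_i)\mathbf x_i\}-\kappa\mathbf 1_j,\qquad\bar v=\frac1m\sum_{i>m}v_i .$$

**Lemma 2** With probability at least $1-e^{-4D}$, $\|\bar v\|_*\le C\sqrt\delta$.

*Proof.* By the choice of $w_i$,
$$a_i^Tv_i=-E_i\{f(0|\mathbf x_i)|\mathbf x_i^Ta_i|\}-\kappa a_{ij}\le-(K^{-2}-\kappa)\|a_i\|\le0. \tag{7}$$
Given $\mathbf x_i$ and the past, the indicator in (3) has mean at most $2K\delta$. This mean differs from $2\delta f(0|\mathbf x_i)$ by at most $2K\delta\{\delta+|\mathbf x_i^T(\tilde\beta-\beta_0)|\}^{1/2}$. Since $|[t]-t|\le t^2$, condition C2 and the Cauchy–Schwarz inequality give
$$|E_iZ_i(u)-2\delta^{3/2}u^Tv_i|\le C\delta^2,\qquad E_iZ_i(u)^2\le C\delta^2 .$$
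As $|Z_i(u)|\le3$, it follows that
$$E_ie^{\pm Z_i(u)}\le1\pm2\delta^{3/2}u^Tv_i+C\delta^2. \tag{8}$$

Let $\Psi_i=\sum_{u\in\mathcal N}\exp\{\sum_{m<l\le i}Z_l(u)\}$. By (7) and (8),
$$E_i\Psi_i\le\Psi_{i-1}(1+2\delta^{3/2}a_i^Tv_i+C\delta^2)\le\Psi_{i-1}e^{C\delta^2}.$$
Since $|\mathcal N|\le e^{6D}$ and $m\delta^2=D$, we have $E\Psi_n\le e^{CD}$. The minus sign in (8) gives, for each $u$,
$$E\exp\Big[\sum_{i>m}\{2\delta^{3/2}u^Tv_i-Z_i(u)\}\Big]\le e^{CD}.$$
Apply Markov's inequality to both bounds, with a union bound over $\mathcal N$ for the second. With the stated probability, all $u\in\mathcal N$ satisfy
$$2m\delta^{3/2}u^T\bar v\le\sum_{i>m}Z_i(u)+CD\le C'D .$$
Thus $\|\bar v\|_*\le2\max_{u\in\mathcal N}u^T\bar v\le C'\sqrt\delta$. ∎

**Lemma 3** Let $\xi_i(\Delta)=I\{e_i\le\mathbf x_i^T\Delta\}-I\{e_i\le0\}$ and
$$M(\Delta)=\frac1m\sum_{i>m}\big[w_i\xi_i(\Delta)-E_i\{w_i\xi_i(\Delta)\}\big].$$
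With probability at least $1-e^{-4D}$, $|M(\Delta)|\le C\delta^{3/2}$ throughout $\mathcal D=\{\Delta:\|\Delta\|_0\le2s,\ \|\Delta\|\le C_1\delta\}$.

*Proof.* The variable $|\xi_i(\Delta)-\xi_i(\Delta')|$ is an indicator with mean at most $K^2\|\Delta-\Delta'\|$. Let $\mathcal D_0=\{0\}$. For $k\ge1$, let $\mathcal D_k\subset\mathcal D$ be a net of mesh $2^{-k}C_1\delta$ with $\log|\mathcal D_k|\le6kD$. Write $\Delta_k$ for a point of $\mathcal D_k$ nearest to $\Delta$. Let $k_0$ be the least integer with $2^{-k_0}\le\sqrt\delta$.

Apply F3 with $t=20kD$ to all possible pairs $(\Delta_k,\Delta_{k-1})$. Outside an event of probability $\sum_{k\ge1}2e^{-8kD}$, every $\Delta\in\mathcal D$ satisfies
$$|M(\Delta_{k_0})|\le C\sum_{k\le k_0}\big(\sqrt{k2^{-k}}\,\delta^{3/2}+k\delta^2\big)\le C\delta^{3/2}.$$

Since $|w_i|=1$,
$$|M(\Delta)-M(\Delta_{k_0})|\le(P_m+P)|\xi(\Delta)-\xi(\Delta_{k_0})|,$$
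where $P_m$ is the empirical law of the second half. The adaptive signs no longer appear. By Sauer's lemma, the indicators on the right form a class with
$$\log\Pi(2m)\le4D+4s\log(em/s)\le CD\log(e/\delta).$$
Now F2 with $t=7D$ bounds the right side by $C\delta^{3/2}+C\delta^2\log(e/\delta)\le C'\delta^{3/2}$. The exceptional probabilities sum to less than $e^{-4D}$. ∎

The next lemma constructs the null distributions for Theorem 3. Its constants depend on $\tau$ and $B$.

**Lemma 4** Let $T$ be a random variable in $(0,1)$ with
$$|ET-\tau|\le B\sigma^{3/2},\qquad E\frac{(T-\tau)^2}{T(1-T)}\le B\sigma^2,\qquad P(T\le\tau)\wedge P\Big(T\ge\tau+\frac\sigma B\Big)\ge\frac1B .$$
If $\sigma>0$ is small enough, there are probability densities $g(\cdot,t)$ on $(0,1)$ such that, for all $u$ and $t$,
$$\int_0^tg(v,t)\,dv=\tau,\qquad Eg(u,T)=1,\qquad E\int_0^1\{g(v,T)-1\}^2dv\le C\sigma^2 .$$

*Proof.* Let $\tau_0=\{\tau\wedge(1-\tau)\}/2$, and call $t$ *central* if $|t-\tau|\le\tau_0/8$. Then $T$ is central with probability at least $1-C\sigma^2$. Write $E'$ and $\operatorname{Var}'$ for moments conditional on this event.

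For noncentral $t$, set $g(u,t)=\tau/t$ if $u\le t$, and $g(u,t)=(1-\tau)/(1-t)$ otherwise. This is a density with the required quantile. Both $\sup_u|g-1|$ and $\int(g-1)^2du$ are at most $C(t-\tau)^2/\{t(1-t)\}$.

Define three functions with integral zero:
$$\ell_0(u)=\frac{E[\{g(u,T)-1\}I\{T\text{ noncentral}\}]}{P(T\text{ central})},$$
$$\ell_1=\frac{I_{[0,\tau_0]}-I_{[1-\tau_0,1]}}{\tau_0},\qquad \ell_2=\frac B\sigma I_{[\tau,\tau+\sigma/B]}-\frac{I_{[1-\tau_0,1]}}{\tau_0}.$$
Then $|\ell_0|\le C\sigma^2$. Let $L_k(t)=\int_0^t\ell_k$. For central $t$ we have $L_1(t)=1$ and $0\le L_2(t)\le1$, with $L_2(t)=0$ if $t\le\tau$ and $L_2(t)=1$ if $t\ge\tau+\sigma/B$. Hence $\operatorname{Var}'L_2(T)\ge c$.

For central $t$, put
$$R_0(t)=\tau-t+L_0(t),\qquad R_2(t)=\frac{E'R_0(T)}{\operatorname{Var}'L_2(T)}\{L_2(t)-E'L_2(T)\},\qquad R_1=R_0-L_2R_2,$$
$$g(u,t)=1-\ell_0(u)+\ell_1(u)R_1(t)+\ell_2(u)R_2(t).$$
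Direct integration gives $\int_0^1g\,du=1$ and $\int_0^tg\,du=\tau$. Also $E'R_1(T)=E'R_2(T)=0$, so the definition of $\ell_0$ gives $Eg(u,T)=1$.

Since $|E'R_0(T)|\le C\sigma^{3/2}$, we have $|R_2|\le C\sigma^{3/2}$ and $|R_1(t)|\le|t-\tau|+C\sigma^{3/2}$. For central $t$, therefore, $|g-1|\le1/8+C\sqrt\sigma$, and $g$ is positive. Finally, $\int\ell_2^2\le C/\sigma$, so
$$E'\int_0^1(g-1)^2du\le C(\sigma^4+\sigma^2+\sigma^3/\sigma)\le C'\sigma^2 .\qquad∎$$

The last lemma serves Theorems 4 and 5. Let $d=s-2\to\infty$ and $s\le n/4$. Consider $n$ pairs $(z_i,\phi_i)$ with independent $z_i\sim N(0,I_d)$, in two cases.

- In the *flat* case, the $\phi_i$ are independent uniform angles.
- In the *planted* case, $\phi_i=\Omega z_i^T\omega+\eta_i\bmod2\pi$. Here $\Omega\ge1$, the vector $\omega$ is uniform on the unit sphere, and the $\eta_i$ are i.i.d. and symmetric with $E\cos\eta_i=\gamma>0$.

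Put
$$\rho=\sqrt{d/(n\log n)},\qquad h=\rho/\Omega,\qquad W=5\sqrt{d\log n/n},$$
and let $\mathbf 1\in\mathbb R^d$ be the vector of ones.

**Lemma 5** Let $|b|\le c\gamma h$. There is a randomized polynomial-time map from the pairs to a regression sample with the following properties.

(i) In the flat case, the sample has law $P_{b,\mathbf 1+\theta',h}^{\otimes n}$ with $\theta'\sim N(0,I_d/n)$.

(ii) In the planted case, its law is within $o(1)$ in total variation of a mixture of i.i.d. laws that satisfy (1) with $\beta_{0,2}=0$.

*Proof.* For $\epsilon=\pm1$, define $a(\epsilon)$ by
$$\frac{\Phi(h-b\epsilon-\mu)+\Phi(-h-b\epsilon-\mu)}2-\frac{a(\epsilon)}2\int_{-h}^h\cos(t/h)\,\Phi'(t-b\epsilon-\mu)\,dt=\tau. \tag{9}$$
The first term equals $\tau$ when $b=0$, and the integral is at least a constant multiple of $h$. Thus $|a(\epsilon)|\le C|b|/h\le\gamma$.

*The map.* Use $z_i$ as covariates $3,\dots,s$, and generate the other covariates independently. Draw $\theta'\sim N(0,I_d/n)$ and $\varepsilon_i\sim N(\mu,1)$, and set
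$$u_i=bx_{i2}+z_i^T\theta'+\varepsilon_i .$$
Given all $(\mathbf x_i,u_i)$, the vector $\theta'$ is normal with a computable mean $\bar\theta$ and covariance $V=(nI+\sum z_iz_i^T)^{-1}$. With probability tending to one, $\sum z_iz_i^T\preceq9nI$. On this event $V-\rho^2d^{-1}I\succeq I/(20n)$ for large $n$, and we draw $\theta^\circ\sim N(\bar\theta,V-\rho^2d^{-1}I)$. Otherwise we put $\theta^\circ=0$.

Draw independent signs $\zeta_i$ with means
$$\gamma^{-1}a(x_{i2})\cos\{(u_i-z_i^T\theta^\circ)/h-\phi_i\}\,I\{|u_i|\le W\},$$
and output $y_i=z_i^T\mathbf 1+u_i+h\zeta_i$.

*The flat case.* Averaging over the $\phi_i$ makes the $\zeta_i$ independent fair signs, independent of $\theta'$ and all $(\mathbf x_i,u_i)$. This proves (i).

*The planted case.* Let $\theta=\theta^\circ+\rho\omega$ and $t_i=u_i-z_i^T\theta$. After averaging over the $\eta_i$, the signs are conditionally independent with means
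$$a(x_{i2})\cos(t_i/h)\,I\{|u_i|\le W\}. \tag{10}$$
These depend on $(\theta^\circ,\omega)$ only through $\theta$.

Write $\omega=N/\|N\|$ with $N\sim N(0,I_d)$ independent of $\theta^\circ$ and all $(\mathbf x_i,u_i)$. If $\rho\omega$ were replaced by $\rho N/\sqrt d$, the conditional law of $\theta$ would be exactly $N(\bar\theta,V)$. Given $N$, this replacement shifts the mean of a normal law whose covariance is at least $I/(20n)$. Its total variation cost is therefore at most
$$C\sqrt n\,\rho\,E\big|\|N\|/\sqrt d-1\big|\le C'/\sqrt{\log n}.$$

Up to $o(1)$ in total variation, the output can thus be generated as follows. First draw $\theta\sim N(0,I_d/n)$. Then draw i.i.d. observations
$$y_i=z_i^T(\mathbf 1+\theta)+t_i+h\zeta_i,\qquad t_i\mid\mathbf x_i\sim N(bx_{i2}+\mu,1),$$
with signs as in (10) and $u_i=z_i^T\theta+t_i$.

Replace the indicator in (10) by $I\{|u_i|\le W\text{ or }|t_i|\le h\}$. This changes nothing when $\max_i|z_i^T\theta|\le W-h$, an event whose probability tends to one. After the replacement, $P(t_i+h\zeta_i\le0\mid\mathbf x_i,\theta)$ is exactly the left side of (9) at $\epsilon=x_{i2}$. So, for every $\theta$, model (1) holds with $\beta_{0,2}=0$. ∎

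**Proof of Theorem 1** By construction, $P(\beta_0\notin\mathcal R)\le\alpha/2$. Given $\mathbf x_i$ and the earlier observations, $w_i$ is fixed, and $w_i\psi_i(\beta_0)$ has mean zero and range of length one. Iterating Hoeffding's lemma gives
$$P\{|\Gamma_j(\beta_0)|>\lambda_2\}\le2e^{-2m\lambda_2^2}=\frac{\alpha}{2|J|}.$$
A union bound completes the proof. ∎

**Proof of Theorem 2** The conclusions of Lemmas 1–3 hold for all $j\in J$ outside an event of probability $(1+2p)e^{-4D}\le\alpha/p$. Let $\beta\in\mathcal R$, so that $\Delta=\beta-\beta_0\in\mathcal D$. By C3,
$$|E\{\xi_i(\Delta)|\mathbf x_i\}-f(0|\mathbf x_i)\mathbf x_i^T\Delta|\le K|\mathbf x_i^T\Delta|^{3/2},$$
and the right side has mean at most $C\delta^{3/2}$. Therefore, uniformly in $\beta\in\mathcal R$ and $j\in J$,
$$\Gamma_j(\beta_0)-\Gamma_j(\beta)=M(\Delta)+\kappa\Delta_j+\Delta^T\bar v+O(\delta^{3/2})=\kappa\Delta_j+O(\delta^{3/2}).$$
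If $\beta$ and $\beta'$ both meet the constraints in (4), subtraction gives $\kappa|\beta_j-\beta_j'|\le2\lambda_2+C\delta^{3/2}$. This is (5). The last assertion follows from (5) and Theorem 1. ∎

**Proof of Theorem 3** (a) As in [12], we hide a sparse perturbation among the nuisance coefficients. Lemma 4 allows us to change the error law along with it.

Let $k=\lceil s/2\rceil$ and $\sigma^2=c_0k\log p/n$, with $c_0$ small. It suffices to treat $|\beta_j|\le\sigma^{3/2}$. For large $p$, we can choose $k$ disjoint blocks of a common size $p'\ge p/(2k)$ that avoid $1$, $j$ and the support of $\beta$. Let $A$ contain one uniformly chosen index from each block. With $F(t)=\Phi\{t+\Phi^{-1}(\tau)\}$, define
$$X_A=k^{-1/2}\sum_{l\in A}x_l,\qquad T_A=F(\sigma X_A-\beta_jx_j),\qquad U=F(y-\mathbf x^T\beta).$$
Under $P_\beta$, the variable $U$ is uniform and independent of $\mathbf x$.

We check the hypotheses of Lemma 4 for $T_A$, conditionally on $x_j$, with $B$ depending only on $\tau$.

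- Since $EX_A=0$, Taylor's formula gives $|ET_A-\tau|\le C\sigma^{3/2}$.
- The bound $F(t)\{1-F(t)\}\ge ce^{-t^2}$ and the sub-Gaussian tails of $X_A$ give the second hypothesis.
- Symmetry, $EX_A^2=1$, $EX_A^4\le3$ and the Paley–Zygmund inequality give $P(\pm X_A\ge1/2)\ge3/32$. Since $|\beta_j|\le\sigma/4$, the third hypothesis follows.

Let $g_{x_j}$ be the resulting densities, which do not depend on $A$. Define $Q_A$ by
$$q_A=dQ_A/dP_\beta=g_{x_j}(U,T_A).$$
The design law is unchanged. Put $\beta^A=\beta-\beta_j\mathbf 1_j+\sigma k^{-1/2}\sum_{l\in A}\mathbf 1_l$. Then $\{y\le\mathbf x^T\beta^A\}=\{U\le T_A\}$, which has conditional probability $\tau$ under $Q_A$. Thus $Q_A$ satisfies (1) with the $s$-sparse vector $\beta^A$, and $\beta^A_j=0$. By (2), $Q_A^{\otimes n}(j\in\hat S)\le\alpha$.

Given $(U,x_j)$, the function $q_A-1$ is symmetric in $(x_l)_{l\in A}$ and has mean zero. Its Walsh expansion has the form
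$$q_A-1=\sum_{\emptyset\ne S\subset A}\hat q_{|S|}\prod_{l\in S}x_l ,$$
with coefficients that do not depend on $A$. If $N=|A\cap A'|$, then $\binom Nr\le\frac Nk\binom kr$ for $r\ge1$. Hence
$$E(q_A-1)(q_{A'}-1)=E\sum_{r\ge1}\binom Nr\hat q_r^2\le\frac NkE(q_A-1)^2\le C\sigma^2\frac Nk .$$
Choose $c_0$ so that $Cc_0\le\nu$. For independent $A$ and $A'$, the overlap $N$ is binomial$(k,1/p')$. By F4,
$$1+\chi^2\le Ep^{\nu N}\le\exp(kp^\nu/p')\le\exp(2p^{-\nu})\to1 .$$
The mixture of the $Q_A^{\otimes n}$ is therefore within $o(1)$ of $P_\beta^{\otimes n}$, which proves (a).

(b) Let $Q$ have the same design, with $y=e+b\zeta$ for an independent random sign $\zeta$. It satisfies (1) with only an intercept, so $Q^{\otimes n}(\hat S\not\subset\{1\})\le\alpha$. The density of $P_{b\mathbf 1_j}$ with respect to $Q$ is
$$q_j=1+x_j\tanh\big(b\{y+\Phi^{-1}(\tau)\}\big).$$
Thus $E_Qq_jq_l=1$ for $j\ne l$, and $E_Qq_j^2\le1+2b^2$. For the uniform mixture over $j\ge2$, F4 gives $\chi^2\le\sqrt p/(p-1)\to0$. The average of $P_{b\mathbf 1_j}(j\in\hat S)$ over $j\ge2$ is therefore at most $\alpha+o(1)$. ∎

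**Proof of Theorem 4** Apply the selector to the output of Lemma 5. In the planted case, it selects variable 2 with probability at most $\alpha+o(1)$. Also $\mathbf 1+\theta'\in[1/2,2]^d$ with probability tending to one. It is therefore enough to show that the outputs in the two cases are within $o(1)$ in total variation.

Take $\Omega^2=8\log n$ and $\gamma^2=d/(32nW)$. Let $\eta_i$ have density $(1+2\gamma\cos\eta)/(2\pi)$ on $[-\pi,\pi]$. Then $\gamma h\asymp(s/n)^{3/4}(\log n)^{-5/4}$, as required.

The variables $\theta'$, $\theta^\circ$ and $(\mathbf x_i,u_i)$ have the same law in both cases and are independent of $\omega$. The map uses $\phi_i$ only when $|u_i|\le W$. Condition on $\theta'$ with $\|\theta'\|\le1$, an event whose probability tends to one. For the variables $(\mathbf x_i,u_i)$ together with the angles that are used, F4 gives
$$1+\chi^2=E_{\omega,\omega'}\Big(1+2\gamma^2E\big[I\{|u|\le W\}\cos\{\Omega z^T(\omega-\omega')\}\big]\Big)^n .$$

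Given $(x_2,u)$, the vector $z$ is normal with covariance $(I+\theta'\theta'^T)^{-1}\succeq I/2$. Moreover, $P(|u|\le W)\le W$. The inner expectation is thus at most $W\exp(-\Omega^2\|\omega-\omega'\|^2/4)$ in absolute value. The spherical cap bound gives $P(\|\omega-\omega'\|<1)\le e^{-d/8}$. Since $2n\gamma^2W=d/16$,
$$1+\chi^2\le\exp\{d/(16n^2)\}+e^{-d/16}\to1 .$$
In both cases the output is the same randomized function of these variables, which completes the proof. ∎

**Proof of Theorem 5** Take $n$ pairs from hypothesis H in dimension $k=\lceil n^\nu/2\rceil$, which is at most $d$ for large $n$. Append $d-k$ independent standard normal coordinates to each $z_i$, and apply a common uniformly random rotation. This produces the flat and planted cases of Lemma 5 with $\Omega=6\sqrt k$ and $\gamma=e^{-1/2}$. The lemma applies because
$$\gamma h\asymp\sqrt{\frac{s}{n^{1+\nu}\log n}}\gg b .$$
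Running the selector on its output takes time polynomial in $k$. In the planted case, variable 2 is selected with probability at most $\alpha+o(1)$. By H, the same bound holds in the flat case. Part (i) of Lemma 5 now gives the result, as in the previous proof. ∎

**Proof of Theorem 6** *Validity.* By Hoeffding's inequality conditional on the design, either half $I$ satisfies
$$P\Big\{\Big\|\frac1m\sum_{i\in I}\mathbf x_i\psi_i(\beta_0)\Big\|_\infty\le\lambda(I,a)\Big\}\ge1-a. \tag{11}$$
Work on this event for the second half, with $a=\alpha$. If $\check\beta\ne\beta_0$, write $\beta_0-\check\beta=Ru$ with $R>0$ and $u\in\mathbb B$.

Both $uu^T$ and $u^{\otimes4}$ are feasible in the semidefinite programs. Hölder's inequality and the identity $t_+=(|t|+t)/2$ therefore give $\hat E_h(\mathbf v^Tu)_+\ge A_h$.

Each product $\mathbf x_i^Tu\{\psi_i(\check\beta)-\psi_i(\beta_0)\}$ is nonnegative. It equals $\mathbf v_i^Tu$ when $|\check e_i|\le h$ and $\mathbf v_i^Tu>h/R$. Averaging over $i>m$ gives, for every $h$,
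$$G\ge h\hat E_h\{(\mathbf v^Tu)_+-h/R\}\ge hA_h-h^2(\hat E_h1)/R .$$
Hence $R\le\hat R$.

*The pilot estimator.* Let $L=\log(n\vee p)$ and $\delta_n=\sqrt{sL/n}$. We follow the argument of [2]. On the event (11) for the first half, the error $\Delta$ of the penalized estimator lies in the cone $\|\Delta\|_1\le4\sqrt s\|\Delta\|$.

Suppose that $\|\Delta\|>R:=B\delta_n$. By convexity, some point of the cone with norm $R$ has empirical excess loss at most $2\lambda(I,1/n)\sqrt sR=O_p(\delta_nR)$. By (6), its expected excess loss is at least $cR^2$. Symmetrization and contraction bound the expected supremum of the difference, over all such points, by $C\delta_nR$. By Markov's inequality, the probability that $\|\Delta\|>B\delta_n$ is thus arbitrarily small for large $B$ and $n$. Keeping the $s$ largest entries at most doubles the error, so $\|\check\beta-\beta_0\|=O_p(\delta_n)$.

Given the first half, $\|E\{\mathbf x\psi(\check\beta)\}\|\le K^3\|\check\beta-\beta_0\|$. Together with C4, this gives $G=O_p(\delta_n)$.

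*The radius.* Condition on a first half with $\|\check\beta-\beta_0\|\le B\delta_n$. Take a grid point $h\in[B'\delta_n,2B'\delta_n]$, where $B'\ge B$ is fixed. Let $f_\pm(\mathbf x)=h^{-1}P(0<\pm\check e\le h\mid\mathbf x)$. By C3,
$$0\le f_\pm\le K,\qquad E\{f_\pm(\mathbf x)-f(0|\mathbf x)\}^2\le Ch .$$
Consequently, for large $n$,
$$E\hat E_h1\le2K,\qquad\|E\hat E_h\mathbf v\|\le C\sqrt h,\qquad E\hat E_h\mathbf x\mathbf x^T\succeq cI .$$

Let $\Sigma=E\mathbf x\mathbf x^T$, and let $U$ be a feasible 4-tensor. Since $\langle\mathbf x^{\otimes4},U\rangle\ge0$ and $U$ is fully symmetric, C2 and C4 give
$$\langle E\hat E_h\mathbf x^{\otimes4},U\rangle\le2K\big\{\langle\operatorname{Cov}(\mathbf x\otimes\mathbf x),U\rangle+\langle\Sigma\otimes\Sigma,U\rangle\big\}\le2K(K+K^4).$$

Truncate the covariates at $C\sqrt L$. By C4, this leaves the sample unchanged with probability tending to one, and it changes each entry of the four expectations by $O(1/n)$. Each entry of the four empirical moments is then an average of $m$ independent terms with variance at most $C/h$ and size at most $CL^2/h$. By Bernstein's inequality, the largest entrywise deviation is
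$$O_p\Big(\sqrt{\frac L{nh}}+\frac{L^3}{nh}\Big)=o_p(s^{-2}),$$
because $s^7L^5=o(n)$.

The entrywise constraints on $U$ now give $M_2\ge c$ and $M_4\le C$ with probability tending to one. Likewise $M_1=o_p(1)$ and $\hat E_h1\le C$. Thus $A_h\ge c'$, where $c'$ does not depend on $B$ or $B'$. For large $B'$ we have $hA_h\ge2G$ with probability arbitrarily close to one, and then $\hat R\le Ch$. Hence $\hat R=O_p(\delta_n)$. ∎
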